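\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{newalgorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf The Normality Barrier in Modular Control\\
of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komenda, Lin, and van Schuppen derived maximal permissiveness of modular
control from three properties of a synthesis operator: monotonicity,
exchangeability, and distributivity. We determine all operators that have
them. Assume that supervisors are deterministic, that a plant meeting its
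specification is left unchanged, and that infinitely many controllable and
observable events are available. Then the only such operator is the supremal
controllable and normal sublanguage, with or without marking. We also refute
their comparison theorem for supremal $K$-observable sublanguages.

We then give two ways around this barrier, for prefix-closed languages and
mutually controllable plants that satisfy a weak form of mutual normality. If
every module has an observable event, separately designed supervisors can be
guaranteed to form a maximal controllable and observable language for all such
plants exactly when no controllable unobservable event is shared.
Nondeterministic local supervisors need no restriction on shared events. They
can safely allow every string that any safe monolithic supervisor allows.
\end{abstract}

\section{Introduction}

A large discrete-event system (DES) is usually given as a synchronous product
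of small modules. Modular control computes one supervisor per module and never
builds the product. The central question is whether the result is as
permissive as monolithic control. Under complete observations the benchmark is
the supremal controllable sublanguage. For prefix-closed languages it is
attained if the local plants are identical \cite{WR88} or, more generally,
mutually controllable \cite{Lee}.

Under partial observations the benchmark has to be chosen, because a union of
observable languages need not be observable. The classical choice is normality
\cite{LW88}. It is conservative, since a normal supervisor never disables an
unobservable event. Many more permissive monolithic methods are known,
including on-line control \cite{HL94}, the sublanguage of \cite{TU03},
relative observability \cite{CZW15}, and maximal supervisors
\cite{BLL96,YL16}.

Results on the equality of modular and monolithic control have nevertheless
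concentrated on normality. Supremal normal sublanguages can be computed
locally under mutual normality \cite{KvS08}. The strongest results we know are
those of Komenda and Masopust \cite{KM23}. They rest on modified observation
consistency, which holds if shared events are observable and is undecidable in
general \cite{MKMJ26}. Komenda, Lin, and van Schuppen \cite{KLvS19} proposed a
route to other benchmarks. They isolated three properties of a synthesis
operator, namely monotonicity, exchangeability, and distributivity, and
applied them to relative observability.

In this paper we show that this route cannot lead beyond normality, and we
study what can. Our results are as follows.
\begin{enumerate}
\item Consider operators that produce closed loops of deterministic
supervisors and leave correct plants unchanged, over an unlimited supply of
controllable and observable events. Exactly one of them has the three
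properties: the supremal controllable and normal sublanguage
(Theorem~\ref{unique}). This holds for safety and for nonblocking control. The
upper bound (Theorem~\ref{barrier}) is derived from hypotheses that do not
mention normality.
\item For prefix-closed languages, giving up monotonicity allows an operator
that always returns a \emph{maximal} controllable and observable sublanguage.
It is computed locally if the plants are compatible and share no controllable
unobservable event (Theorem~\ref{maxcomp}). If every module has an observable
event, the restriction on shared events is necessary for any local design
method that is to work for all compatible plants (Theorem~\ref{dichotomy}).
\item For prefix-closed languages, giving up determinism allows an operator
that has all three properties and contains every safe closed loop. It is the
least such operator, and it is computed locally for all compatible plants
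(Theorems~\ref{acomp} and~\ref{aopt}).
\end{enumerate}
Compatibility is a pairwise condition that can be checked in polynomial time.
It follows from mutual controllability and mutual normality, and it reduces to
mutual controllability when shared events are observable.

The closest precursor of the first result that we know is an example in
\cite{KM20}, in which relative observability is lost under composition with a
plant. The monolithic ideas behind the other two results are known: event
priorities are due to \cite{BLL96}, and nondeterministic supervisors to
\cite{Inan,KJZQ05}. Our contribution there concerns their modular behavior.

Section 2 fixes the terminology, and Section 3 proves the barrier. Section 4
compares global and local control decisions. Sections 5 and 6 use this
comparison to prove the second and third results.

\section{Preliminary Results}

Events are taken from a fixed countable set $E$. Each event is controllable or
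uncontrollable, and observable or unobservable, regardless of the system in
which it occurs. We assume that \emph{infinitely many events are both
controllable and observable}. This says that any system can be placed next to
one more fully accessible component.

An alphabet is a finite set $A\subseteq E$. Its controllable, uncontrollable,
and observable parts are $A_c$, $A_u$, and $A_o$. All languages are regular,
and $\overline X$ is the prefix closure of $X$. Over any alphabet, $O$ is the
projection that erases unobservable events. For $A=A_1\cup\dots\cup A_n$ with
projections $P_i:A^*\to A_i^*$, the synchronous product is
$\|_iL_i=\bigcap_iP_i^{-1}(L_i)$.

A projection $P:(A\cup B)^*\to A^*$ and its inverse commute with prefix
closure. Moreover, for $s\in A^*$ and $x\in(A\cup B)^*$,
\begin{equation}\label{insert}
O(s)=O(P(x))\ \Rightarrow\ (\exists y)\ P(y)=s\ \wedge\ O(y)=O(x).
\end{equation}
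To obtain $y$, insert the observable events of $x$ that are not in $A$ into
$s$, at the corresponding places between the observable events of $s$.

A \emph{plant} is a nonempty prefix-closed language $L\subseteq A^*$. With
respect to $L$, a language $X\subseteq A^*$ is
\begin{itemize}
\item \emph{controllable} if $\overline XA_u\cap L\subseteq\overline X$;
\item \emph{normal} if $O^{-1}O(\overline X)\cap L\subseteq\overline X$;
\item \emph{observable} if $we\in\overline X$, $w'\in\overline X$,
$O(w)=O(w')$, and $w'e\in L$ imply $w'e\in\overline X$, for all $e\in A$.
\end{itemize}
A \emph{closed loop} of $L$ is a controllable and observable $X\subseteq L$.
The nonempty closed loops are the behaviors of deterministic nonblocking
supervisors with marking \cite{LW88}. For $K\subseteq L$, the supremal
controllable and normal sublanguage of $K$ is denoted by
$(K,L)^{\uparrow cn}$. It is a closed loop, and it is prefix-closed if $K$ is.

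A \emph{synthesis operator} assigns a closed loop
$(K,L)^\Uparrow\subseteq K$ to every alphabet, every plant $L$ over it, and
every specification $K\subseteq L$. It need not be computable, idempotent, or
invariant under renaming of events. In the \emph{prefix-closed setting},
specifications and closed loops are prefix-closed. In the \emph{marked
setting} they need not be.

\begin{definition} (Properties of operators)
The operator $(.)^\Uparrow$ is
\begin{enumerate}
\item \emph{monotone} if $K\subseteq K'\subseteq L$ implies
$(K,L)^\Uparrow\subseteq(K',L)^\Uparrow$;
\item \emph{exchangeable} if
$(P^{-1}(K),P^{-1}(L))^\Uparrow=P^{-1}((K,L)^\Uparrow)$ for every projection
$P$ from a larger alphabet;
\item \emph{distributive} if
$(K\cap M,L\cap M)^\Uparrow=(K,L)^\Uparrow\cap M$ for every nonempty
prefix-closed $M$ that is controllable and normal with respect to $L$,
provided that $K$ is prefix-closed or $K\subseteq M$;
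\item \emph{noninterfering} if $(K,\overline K)^\Uparrow=K$ for
$K\ne\emptyset$.
\end{enumerate}
\end{definition}
The first three properties come from \cite{KLvS19}. There, $M$ ranges over the
languages having the property under study, such as relative observability.
Asking for distributivity only over controllable and normal $M$ is a weaker
demand. In the prefix-closed setting the fourth property reads
$(L,L)^\Uparrow=L$.

\section{Uniqueness of the Supremal Controllable and Normal Sublanguage}

The two theorems of this section hold in both settings. The idea is to add an
event $b$ that does not affect the plant, and to impose the specification only
on runs that contain $b$. A supervisor can comply by enforcing the old
specification or by disabling $b$. A monotone operator has to allow both
behaviors in a single closed loop. Observability then forces one step toward
normality, and we repeat the construction to obtain all the steps.

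\begin{theorem} (Normality barrier)
\label{barrier}
Let $(.)^\Uparrow$ be a monotone synthesis operator. Assume that, for all
$K\subseteq L\subseteq A^*$ and every controllable and observable $b\notin A$,
the projection $P:(A\cup\{b\})^*\to A^*$ satisfies
\begin{align}
P^{-1}((K,L)^\Uparrow)&\subseteq(P^{-1}(K),P^{-1}(L))^\Uparrow,\label{half}\\
(L,P^{-1}(L))^\Uparrow&=L.\label{switch}
\end{align}
Then $(K,L)^\Uparrow\subseteq(K,L)^{\uparrow cn}$ for all $K$ and $L$.
\end{theorem}
Condition (\ref{switch}) says that if the specification forbids only $b$, then
only $b$ is disabled.

\medskip
\pf
Fix $K\subseteq L\subseteq A^*$ and distinct controllable and observable
events $b_1,b_2,\dots$ outside $A$. Let $A^{(n)}=A\cup\{b_1,\dots,b_n\}$. Let
$\pi_n$ erase $b_n$ from strings over $A^{(n)}$, and let $\pi$ erase all the
new events. Put $K^{(0)}=K$, $L^{(0)}=L$, and
$$
L^{(n)}=\pi_n^{-1}(L^{(n-1)}),\qquad
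K^{(n)}=\pi_n^{-1}(K^{(n-1)})\cup L^{(n-1)}.
$$
These languages are regular, and they are prefix-closed if $K$ is. Let
$X^{(n)}=(K^{(n)},L^{(n)})^\Uparrow$. Monotonicity, (\ref{half}), and
(\ref{switch}) give
\begin{equation}\label{both}
\pi_{n+1}^{-1}(X^{(n)})\cup L^{(n)}\subseteq X^{(n+1)}.
\end{equation}

A string $x$ over $A^{(n)}$ lies in $L^{(n)}$ if and only if $\pi(x)\in L$.
Call $x$ \emph{$n$-complete} if it contains each of $b_1,\dots,b_n$. For
$n\ge1$, an $n$-complete string of $K^{(n)}$ is not in $L^{(n-1)}$, so $\pi_n$
maps it to an $(n-1)$-complete string of $K^{(n-1)}$. By induction,
\begin{equation}\label{complete}
x\in K^{(n)}\mbox{ is $n$-complete}\ \Rightarrow\ \pi(x)\in K.
\end{equation}
Define
$$
Z_n=\{\pi(x): x\in\overline{X^{(n)}}\mbox{ is $n$-complete}\}\subseteq L.
$$
Thus $Z_0=\overline{X^{(0)}}$. Let $s=\pi(x)\in Z_n$, with $x$ as in this
definition. We prove three facts.

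(a) \emph{If $e\in A_u$ and $se\in L$, then $se\in Z_n$.} Indeed,
$xe\in L^{(n)}$, so $xe\in\overline{X^{(n)}}$ by controllability.

(b) \emph{If $t\in L$ and $O(t)=O(s)$, then $t\in Z_{n+1}$.} By
(\ref{insert}) there is $y\in L^{(n)}$ with $\pi(y)=t$ and $O(y)=O(x)$. The
string $y$ is $n$-complete, because $b_1,\dots,b_n$ are observable. By
(\ref{both}), the strings $xb_{n+1}$ and $y$ both lie in
$\overline{X^{(n+1)}}$. Since $yb_{n+1}\in L^{(n+1)}$, observability gives
$yb_{n+1}\in\overline{X^{(n+1)}}$. This string is $(n+1)$-complete and
projects to $t$.

(c) \emph{There is $v$ such that $sv\in K$ and $sv'\in Z_n$ for every prefix
$v'$ of $v$.} Choose $z$ with $xz\in X^{(n)}$ and put $v=\pi(z)$. All
extensions of $x$ are $n$-complete, so (\ref{complete}) and the definition of
$Z_n$ give the claim.

Let $Y$ be the set of strings all of whose prefixes lie in $\bigcup_nZ_n$. It
is prefix-closed and contains $Z_0$. It is controllable by (a). To see that it
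is normal, let $s\in Y$, $t\in L$, and $O(t)=O(s)$. Every prefix of $t$ has
the same observation as some prefix of $s$, so $t\in Y$ by (b). Finally, (c)
gives $\overline{Y\cap K}=Y$. Hence $Y\cap K$ is controllable and normal, and
$$
(K,L)^\Uparrow=X^{(0)}\subseteq Y\cap K\subseteq(K,L)^{\uparrow cn}.
$$
\epf

\begin{theorem} (Uniqueness)
\label{unique}
A synthesis operator is monotone, exchangeable, distributive, and
noninterfering if and only if it equals $(.)^{\uparrow cn}$.
\end{theorem}
\pf
($\Rightarrow$) Let $N\subseteq L$ be nonempty, controllable, and normal.
Noninterference and distributivity with $M=\overline N$ give
$$
N=(N,\overline N)^\Uparrow=(N,L)^\Uparrow\cap\overline N.
$$
Thus $(N,L)^\Uparrow=N$. By monotonicity,
$(K,L)^{\uparrow cn}\subseteq(K,L)^\Uparrow$. Condition (\ref{switch}) follows
as well, because $L$ is controllable and normal with respect to $P^{-1}(L)$.
Exchangeability gives (\ref{half}), so Theorem~\ref{barrier} yields the
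opposite inclusion.

($\Leftarrow$) Monotonicity and noninterference are immediate. If $X$ is
controllable and normal with respect to $L$, then $P^{-1}(X)$ is so with
respect to $P^{-1}(L)$. If $X$ is controllable and normal with respect to
$P^{-1}(L)$, then $P(X)$ is so with respect to $L$, where normality uses
(\ref{insert}). These two facts give exchangeability.

Let $M$ be controllable and normal. For $X\subseteq L\cap M$, both
$\overline XA_u\cap L$ and $O^{-1}O(\overline X)\cap L$ lie in $M$. Hence
$(K\cap M,L\cap M)^{\uparrow cn}=(K\cap M,L)^{\uparrow cn}$. The right side
equals $(K,L)^{\uparrow cn}\cap M$ if $K\subseteq M$. It also does if $K$ is
prefix-closed, since prefix-closed controllable and normal languages are
closed under intersection.
\epf

One might hope to prove the equality of modular and monolithic synthesis,
\begin{equation}\label{modular}
(K_1\|K_2,L_1\|L_2)^\Uparrow=(K_1,L_1)^\Uparrow\,\|\,(K_2,L_2)^\Uparrow,
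\end{equation}
for a better operator by some other method. The two simplest cases of
(\ref{modular}) already exclude this.

\begin{corollary} (Modular synthesis)
\label{cormod}
In the prefix-closed setting, let $(.)^\Uparrow$ be a noninterfering synthesis
operator that returns the supremal controllable sublanguage whenever $A_o=A$.
Suppose that (\ref{modular}) holds whenever $A_1\cap A_2=\emptyset$, and
whenever $A_1=A_2$ and $L_1=L_2$. Then
$(K,L)^\Uparrow\subseteq(K,L)^{\uparrow cn}$ for all $K$ and $L$.
\end{corollary}
\pf
For $K\subseteq K'$, the case of identical plants gives
$(K,L)^\Uparrow=(K,L)^\Uparrow\cap(K',L)^\Uparrow$, so the operator is
monotone. Now take $A_2=\{b\}$ and $L_2=b^*$ in the disjoint case. The choice
$K_2=b^*$ gives (\ref{half}). The choice $K_1=L_1$, $K_2=\{\eps\}$ gives
(\ref{switch}). Apply Theorem~\ref{barrier}.
\epf

Section 6 shows that $(.)^{\uparrow cn}$ satisfies these hypotheses, so the
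bound is attained. For properties of languages, as opposed to arbitrary
operators, one round of the construction is enough.

\begin{proposition} (No intermediate property)
Consider a property of prefix-closed languages $X\subseteq L$ that follows
from controllability and normality and implies controllability and
observability. Suppose that it is preserved by finite unions and by passing
from $(X,L)$ to $(P^{-1}(X),P^{-1}(L))$. Then it is equivalent to
controllability and normality.
\end{proposition}
\pf
Let $X$ have the property, and let $b$ and $P$ be as in
Theorem~\ref{barrier}. Then $X'=P^{-1}(X)\cup L$ has the property with respect
to $P^{-1}(L)$. Let $s\in X$ and $t\in L$ with $O(s)=O(t)$. Since $sb,t\in X'$,
observability gives $tb\in X'$. Therefore $t\in X$, and $X$ is normal.
\epf

We now turn to relative observability \cite{CZW15}. A prefix-closed $X$ is
\emph{$C$-observable} if $we\in X$, $w'\in C$, $O(w)=O(w')$, and $w'e\in L$
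imply $w'e\in X$. As in \cite{KLvS19}, let $(K,L)^{\uparrow r}$ and
$(K,L)^{\uparrow R}$ be the supremal $K$-observable and $L$-observable
sublanguages of $K$. That paper asserts the three properties for both
operators. When all events are controllable, this conflicts with
Theorem~\ref{unique}. The following example locates the failure.

\begin{example}
\label{ex}
\rm
Let $u,v,b$ be controllable, with only $b$ observable. Let $A_1=\{u,v\}$,
$A_2=\{u,v,b\}$, and
\begin{align*}
L_1&=\{\eps,u,v,vu\}, & K_1&=\{\eps,u,v\},\\
L_2&=P_1^{-1}(L_1), & K_2&=\{\eps,u,b,bv\}.
\end{align*}
Then $(K_1,L_1)^{\uparrow cn}=\emptyset$ and
$(K_1,L_1)^{\uparrow r}=(K_1,L_1)^{\uparrow R}=\{\eps,v\}$.

Since $(\{\eps,u\},L_1)^{\uparrow r}=\{\eps,u\}$, the operator
$(.)^{\uparrow r}$ is not monotone. Neither operator is exchangeable:
$P_1^{-1}(\{\eps,v\})$ contains $b$ but not $ub$, although
$u\in P_1^{-1}(K_1)$ and $ub\in P_1^{-1}(L_1)$.

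Moreover, $K=K_1\|K_2=K_2$ satisfies $P_i(K)=K_i$, and both lifted plants
equal $L=L_1\|L_2$. Hence the hypothesis of \cite[Theorem 27]{KLvS19}, global
mutual $K$-observability, holds trivially. But $\{\eps,u\}$ is $K$-observable,
so
$$
u\in(K,L)^{\uparrow r},\qquad
u\notin(K_1,L_1)^{\uparrow r}\,\|\,(K_2,L_2)^{\uparrow r}.
$$
Thus that theorem is false. The example does not contradict the comparison
theorems of \cite{KLvS19} for controllability, normality, or
$(.)^{\uparrow R}$.
\end{example}

\section{Comparison of Global and Local Control Decisions}

From now on we work in the prefix-closed setting. Let
$K_i\subseteq L_i\subseteq A_i^*$ for $i=1,\dots,n$, and let $K=\|_iK_i$ and
$L=\|_iL_i$. An event is \emph{shared} if it lies in at least two of the
$A_i$. Let $Q_{ij}$ be the projection on $A_j^*$ that erases the unobservable
events of $A_i\cap A_j$.

\begin{definition} (Compatibility)
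The plants $L_1,\dots,L_n$ are \emph{compatible} if, for all $i\ne j$,
\begin{align}
L_j(A_u\cap A_i\cap A_j)\cap P_jP_i^{-1}(L_i)&\subseteq L_j,\label{mc}\\
Q_{ij}^{-1}Q_{ij}(L_j)\cap P_jP_i^{-1}(L_i)&\subseteq L_j.\label{wmn}
\end{align}
\end{definition}
Condition (\ref{mc}) is mutual controllability \cite{Lee}. Condition
(\ref{wmn}) weakens mutual normality \cite{KvS08}, in which all unobservable
events of $A_j$ are erased. It is automatic if shared events are observable.
Given deterministic generators, each left side has a nondeterministic
automaton of polynomial size, so both inclusions can be checked in polynomial
time.

Split the unobservable events into $H=A_c\setminus A_o$ and
$U=A_u\setminus A_o$. As in \cite{YL16}, we record observations and control
decisions in one sequence. A \emph{schedule} is a sequence
$$
h=\gamma_0\,a_1\,\gamma_1\cdots a_k\,\gamma_k,\qquad
\gamma_l\subseteq H,\quad a_l\in A_o\cup\{\eps\}.
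$$
The set $\gamma_l$ lists the enabled events of $H$, and $a_l=\eps$ stands for
a change of decision without an observation. The strings that follow $h$ form
the language
$$
R(h)=(\gamma_0\cup U)^*a_1(\gamma_1\cup U)^*\cdots a_k(\gamma_k\cup U)^*.
$$
We call $h$ \emph{feasible} if $R(h)\cap L\ne\emptyset$, and \emph{safe} if
$R(h)A_u^*\cap L\subseteq K$. The schedule with $k=0$ and
$\gamma_0=\emptyset$ is written $\emptyset$.

The local schedule $h_i$ is obtained by replacing $\gamma_l$ with
$\gamma_l\cap A_i$ and $a_l$ with $P_i(a_l)$. Its language is taken over
$A_i$, so $R(h_i)=P_i(R(h))$. Its safety refers to $K_i$ and $L_i$.

The next proposition extends the lifting argument of \cite[Lemma 5]{KM23} to
control decisions and to shared unobservable events.

\begin{proposition} (Localization)
\label{local}
Let the plants be compatible and let $h$ be feasible. Then
$P_i(R(h)\cap L)=R(h_i)\cap L_i$ for every $i$. Moreover, $h$ is safe if and
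only if every $h_i$ is safe.
\end{proposition}
\pf
The inclusion $\subseteq$ and the ``if'' part follow by projecting. For the
converses, take $s\in R(h)\cap L$ and $t\in R(h_i)\cap L_i$. Factor them
according to their schedules:
$$
s=x_0a_1x_1\cdots a_kx_k,\qquad t=y_0P_i(a_1)y_1\cdots P_i(a_k)y_k.
$$
Let $x_l'$ be $x_l$ with the events of $A_i$ erased, and put
$$
s'=x_0'y_0\,a_1\,x_1'y_1\cdots a_k\,x_k'y_k.
$$
Then $s'\in R(h)$ and $P_i(s')=t\in L_i$. The strings $s$ and $s'$ differ only
in unobservable events of $A_i$. Hence $Q_{ij}P_j(s')=Q_{ij}P_j(s)$ for
$j\ne i$, and (\ref{wmn}) gives $P_j(s')\in L_j$. Thus $s'\in L$, which proves
the equality.

Now let $h$ be safe and let $tv\in L_i$ with $v\in(A_u\cap A_i)^*$. By
(\ref{mc}), if $x\in L$, $e\in A_u\cap A_i$, and $P_i(x)e\in L_i$, then
$xe\in L$. Applying this along $v$ gives $s'v\in L$. By safety $s'v\in K$, so
$tv\in K_i$. Hence $h_i$ is safe.
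\epf

\section{Distributed Computation of Maximal Controllable and Observable
Sublanguages}

In this section we give up monotonicity. We adapt the priority method of
\cite{BLL96}, deciding unobservable events before observable ones. We also
give preference to events that were enabled in the previous step. This keeps
an observation in one module from changing the decision in another.

Fix a linear order on $E$. Let $h$ be a safe schedule with last set $\gamma$.
For $u\in H\setminus\gamma$, let $h+u$ be $h$ with $u$ added to $\gamma$. Call
$u$ a \emph{candidate} for $h$ if $R(h)u\cap L\ne\emptyset$ and $h+u$ is safe.

To \emph{saturate} a safe schedule that ends in $\emptyset$, add candidates
one at a time until there are none. At each step, choose the least candidate
that belongs to the next-to-last set of the schedule. If there is no such
candidate, choose the least candidate.

\begin{newalgorithm} (Construction of $(K,L)^{\Uparrow m}$)
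\label{alg}
If the schedule $\emptyset$ is not safe, return the empty language. Otherwise
define the admitted observations $t\in A_o^*$ and their schedules $h(t)$ as
follows.
\begin{enumerate}
\item Admit $\eps$, and let $h(\eps)$ be the saturation of $\emptyset$.
\item If $t$ is admitted, $a\in A_o$, and $h(t)\,a\,\emptyset$ is safe, then
admit $ta$, and let $h(ta)$ be the saturation of $h(t)\,a\,\emptyset$.
\item Return the union of $R(h(t))\cap L$ over all admitted $t$.
\end{enumerate}
\end{newalgorithm}
Take a deterministic generator of $L$ whose states record membership in $K$.
All steps following $h$ depend only on the last set of $h$ and on the set of
states reached by $R(h)\cap L$. The algorithm is therefore a finite subset
construction.

\begin{proposition} (Maximality)
\label{maximal}
The language $X=(K,L)^{\Uparrow m}$ is maximal among the closed loops
contained in $K$. The operator is noninterfering and distributive, and
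$(K,L)^{\uparrow cn}\subseteq X$.
\end{proposition}
\pf
If the schedule $\emptyset$ is not safe, then $A_u^*\cap L\not\subseteq K$,
and the empty language is the only closed loop in $K$. Otherwise $X$ is
prefix-closed, contains $\eps$, and lies in $K$.

Let $s\in X$ and $se\in L$. Put $t=O(s)$ and $h=h(t)$, and let $\gamma$ be the
last set of $h$. For unobservable $e$, we have $se\in X$ exactly when
$e\in\gamma\cup U$. For observable $e$, we have $se\in X$ exactly when
$h\,e\,\emptyset$ is safe, which is automatic if $e\in A_u$. These tests
depend only on $t$ and $e$, so $X$ is a closed loop.

Suppose that $X\subsetneq X'\subseteq K$ for a closed loop $X'$. Choose $s$
and $e$ as above with $se\in X'\setminus X$. If $e$ is observable, then
observability and controllability give $R(h)eA_u^*\cap L\subseteq X'$. So
$h\,e\,\emptyset$ is safe, a contradiction. Otherwise $e\in H\setminus\gamma$.
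Each event of $\gamma$ was once a candidate. Hence each event of
$\gamma\cup\{e\}$ occurs in $X'$ after some string with observation $t$. By
observability and controllability, $R(h+e)A_u^*\cap L\subseteq X'$. Thus $e$
is a candidate for $h$, although $h$ is saturated. This proves maximality, and
noninterference follows.

Let $M$ be nonempty, prefix-closed, controllable, and normal. For $t\in O(M)$
we have $O^{-1}(t)A_u^*\cap L\subseteq M$. So all tests on schedules with
observation $t$ have the same outcome for $(K,L)$ and for
$(K\cap M,L\cap M)$. The two runs of the algorithm therefore agree on $O(M)$.
Since $L\cap M=O^{-1}O(M)\cap L$, distributivity follows. If
$M=(K,L)^{\uparrow cn}$ is nonempty, it gives
$X\cap M=(M,M)^{\Uparrow m}=M$.
\epf

\begin{theorem} (Comparison for $(.)^{\Uparrow m}$)
\label{maxcomp}
If the plants are compatible and no event of $H$ is shared, then
$$
(K,L)^{\Uparrow m}=\|_{i=1}^n(K_i,L_i)^{\Uparrow m}.
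$$
\end{theorem}
\pf
We first prove two facts about saturation.

(a) \emph{If $g$ is feasible and safe and ends in $\emptyset$, then the
saturation of $g$ projects to the saturation of each $g_i$.} Let $h$ be
feasible and safe, and let $u\in H\cap A_i$ be outside its last set. Since $u$
is not shared, Proposition~\ref{local} shows that $R(h)u$ meets $L$ exactly
when $R(h_i)u$ meets $L_i$. Adding $u$ changes no $h_j$ with $j\ne i$, so the
same proposition shows that $h+u$ is safe exactly when $h_i+u$ is. Thus $u$ is
a candidate for $h$ exactly when it is one for $h_i$. The global order of
preference restricts to the local one. Hence global saturation is an
interleaving of the local saturations.

(b) \emph{If $h$ results from saturation and has last set $\gamma$, then the
saturation of $h\,\eps\,\emptyset$ is $h\,\eps\,\gamma$.} For
$\delta\subseteq\gamma$ we have $R(h\,\eps\,\delta)=R(h)$. Hence every event
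of $\gamma\setminus\delta$ is a candidate for $h\,\eps\,\delta$. These events
are preferred, so saturation reaches $h\,\eps\,\gamma$. For
$u\in H\setminus\gamma$ we have $R((h\,\eps\,\gamma)+u)=R(h+u)$. So
$h\,\eps\,\gamma$ has the same candidates as $h$, that is, none.

Write $X=(K,L)^{\Uparrow m}$ and $X_i=(K_i,L_i)^{\Uparrow m}$. Call two
schedules $h,h'$ \emph{equivalent} if they have the same language and the same
last set. In that case $h\,a\,\emptyset$ is safe exactly when
$h'\,a\,\emptyset$ is, and their saturations are then equivalent. We prove the
following by induction on $s\in L$:
\begin{quote}
$s\in X$ if and only if $P_i(s)\in X_i$ for all $i$. In that case $h(O(s))_i$
is equivalent to the schedule that the $i$th local run assigns to $O(P_i(s))$.
\end{quote}
For $s=\eps$, apply Proposition~\ref{local} and (a) to the feasible schedule
$\emptyset$. Now let $se\in L$. If $s\notin X$, both sides of the equivalence
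fail for $se$, by prefix-closedness. So let $s\in X$ and $h=h(O(s))$.

If $e$ is unobservable, no schedule changes. Both sides then say that $e$ lies
in $U$ or in the last set of $h$.

If $e$ is observable, then $g=h\,e\,\emptyset$ is feasible, because
$se\in R(g)$. For $e\notin A_i$, the schedule $g_i=h_i\,\eps\,\emptyset$ is
safe. By Proposition~\ref{local}, $g$ is therefore safe exactly when
$h_i\,e\,\emptyset$ is safe for all $i$ with $e\in A_i$. This is the required
equivalence for $se$. The claim on schedules follows from (a) if $e\in A_i$,
and from (a) and (b) if $e\notin A_i$.
\epf

Take a second module $K_2=L_2=B^*$ over a disjoint alphabet. The theorem then
shows that $(.)^{\Uparrow m}$ is exchangeable. It is nonempty on $(K_1,L_1)$
of Example~\ref{ex}, so monotonicity cannot be dropped from
Theorem~\ref{unique}.

We next show that the restriction on shared events does not come from our
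algorithm. A \emph{local design} for $L_1,\dots,L_n$ is a family of maps
$F_i$, where $F_i$ sends each specification $K_i\subseteq L_i$ to a closed
loop of $L_i$ contained in $K_i$. The maps are arbitrary and may depend on all
the plants. The design is \emph{maximal} if $\|_iF_i(K_i)$ is a maximal closed
loop in $\|_iK_i$ for all $K_1,\dots,K_n$.

\begin{theorem} (Existence of maximal local designs)
\label{dichotomy}
Let each of $A_1,\dots,A_n$ contain an observable event. Every compatible
family of plants over these alphabets has a maximal local design if and only
if no controllable unobservable event is shared.
\end{theorem}
\pf
Sufficiency follows from Proposition~\ref{maximal} and
Theorem~\ref{maxcomp}. For necessity, let $u\in H\cap A_1\cap A_2$. Choose
observable events $b\in A_1$ and $c\in A_2$, possibly equal. The plants
$L_i=A_i^*$ are compatible. Suppose that they have a maximal local design. Let
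$K_i=A_i^*$ for $i\ge3$. Let $K_1$ consist of the strings in which no $b$
occurs between two occurrences of $u$, and put $X_1=F_1(K_1)$.

First take $K_2=(A_2\setminus\{u\})^*$. Then $K=(A\setminus\{u\})^*$ is itself
a closed loop, so the design must produce it. Hence
$X_1\supseteq(A_1\setminus\{u\})^*$. By observability, $X_1$ always allows the
events other than $u$, and it allows $u$ exactly after the observations in
$$
T=\{O(x):xu\in X_1\}.
$$
Since $X_1\subseteq K_1$,
\begin{equation}\label{once}
r\in T\ \wedge\ ry\in T\ \Rightarrow\ b\mbox{ does not occur in }y.
\end{equation}
Let $t=\eps$ if $T$ is empty, and otherwise let $t=rb$ for some $r\in T$. No
string of $T$ has $t$ as a prefix.

Let $k$ be the number of occurrences of $c$ in $t$. Now take for $K_2$ the
specification that forbids $u$ until $c$ has occurred $k+1$ times. Let
$X=\|_iF_i(K_i)$ and $W=\{O(x):xu\in X\}$. Every $r\in W$ satisfies
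$P_1(r)\in T$ and contains $c$ at least $k+1$ times. Put $w=tc$. No proper
prefix of $w$ is in $W$, because it contains $c$ at most $k$ times. No string
with prefix $w$ is in $W$, because its projection to $A_1$ has prefix $t$.

Let $X'$ be the closed loop that always allows the events other than $u$ and
allows $u$ exactly after the observations in $W\cup\{w\}$. Then
$X\subseteq X'$ and $wu\in X'\setminus X$. Clearly $P_2(X')\subseteq K_2$.
Suppose that a string of $X'$ has a $b$ between two occurrences of $u$. These
occur after observations $r$ and $ry$ in $W\cup\{w\}$, where $y$ contains $b$.
Neither is $w$, since $w$ is incomparable with every string of $W$ in the
prefix order. Then $P_1(r)$ and $P_1(ry)$ contradict (\ref{once}). Hence
$X\subsetneq X'\subseteq K$, and the design is not maximal.
\epf

In particular, if shared events are observable, mutual controllability alone
gives local supervisors whose joint behavior no safe deterministic monolithic
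supervisor can enlarge. For prefix-closed languages, this goes beyond the
optimality among normal supervisors obtained in \cite{KM23}.

\section{Distributed Computation of Supremal Achievable Sublanguages}

We now keep monotonicity and give up determinism. Nondeterministic supervisors
are known to restore closure under unions \cite{Inan,KJZQ05}. We model their
internal moves by a finite set $B$ of new controllable and observable events,
erased by a projection $\pi$. A \emph{nondeterministic supervisor} for $L$ is
a closed loop $X$ of $\pi^{-1}(L)$. Its \emph{behavior} is $\pi(X)$, and it is
\emph{safe} if $\pi(X)\subseteq K$. Deterministic supervisors are the case
$B=\emptyset$.

Each string $s$ has a schedule $\sigma(s)$ that enables an event of $H$ only
when $s$ needs it. It is defined by $\sigma(\eps)=\emptyset$ and
$$
\sigma(se)=\begin{cases}
\sigma(s)\,e\,\emptyset & \mbox{if } e\in A_o,\\
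\sigma(s)\,\eps\,\{e\} & \mbox{if } e\in H,\\
\sigma(s) & \mbox{if } e\in U.
\end{cases}
$$
Clearly $s\in R(\sigma(s))$. A factor of $s$ in $(\gamma\cup U)^*$ contributes
only subsets of $\gamma$ to $\sigma(s)$. Therefore
\begin{equation}\label{least}
s\in R(h)\ \Rightarrow\ R(\sigma(s))\subseteq R(h).
\end{equation}
Define
$$
(K,L)^{\uparrow a}=\{s\in L:\sigma(s')\mbox{ is safe for every prefix $s'$ of
$s$}\}\subseteq K.
$$
This is a form of the supremal achievable sublanguage of \cite{KJZQ05}, but we
use only the displayed definition. The language need not be observable.

\begin{theorem} (Comparison for $(.)^{\uparrow a}$)
\label{acomp}
If the plants are compatible, then
$$
(K,L)^{\uparrow a}=\|_{i=1}^n(K_i,L_i)^{\uparrow a}.
$$
The map $(.)^{\uparrow a}$ is monotone, exchangeable, distributive, and
noninterfering.
\end{theorem}
\pf
For $s\in L$, the schedule $\sigma(s)$ is feasible. Its $i$th projection
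differs from $\sigma(P_i(s))$ only by steps $\eps\,\emptyset$, which do not
change its language. By Proposition~\ref{local}, $\sigma(s)$ is safe exactly
when all $\sigma(P_i(s))$ are safe. The prefixes of $P_i(s)$ are the
projections of the prefixes of $s$, so the equality follows.

Monotonicity and noninterference are immediate. Exchangeability follows from
the equality, with a second module $K_2=L_2=B^*$ over any disjoint alphabet
$B$. Finally, let $M$ be prefix-closed, controllable, and normal, and let
$s\in L\cap M$. Then $R(\sigma(s))A_u^*\cap L\subseteq M$. So $\sigma(s)$ is
safe for $(K,L)$ exactly when it is safe for $(K\cap M,L\cap M)$, which gives
distributivity.
\epf

\begin{theorem} (Optimality of $(.)^{\uparrow a}$)
\label{aopt}
\begin{enumerate}
\item The language $(K,L)^{\uparrow a}$ contains the behavior of every safe
supervisor, deterministic or not.
\item If nonempty, it is the behavior of a finite-state nondeterministic
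supervisor.
\item Let $F$ be any exchangeable map such that $F(K,L)$ always contains every
closed loop of $L$ in $K$. Then $(K,L)^{\uparrow a}\subseteq F(K,L)$.
\end{enumerate}
\end{theorem}
\pf
(1) Let $X\subseteq K$ be a closed loop of $L$. We show by induction that
$R(\sigma(s))\cap L\subseteq X$ for $s\in X$. For $s=\eps$ this is
controllability. If $se\in X$, observability implies that $X$ allows $e$ after
every string of $X$ with observation $O(s)$, whenever $L$ does. Together with
controllability, this gives the claim for $se$. By controllability again,
$\sigma(s)$ is safe for all $s\in X$. So $X\subseteq(K,L)^{\uparrow a}$. For a
nondeterministic supervisor, apply this to $(\pi^{-1}(K),\pi^{-1}(L))$ and use
exchangeability.

(2) Take one new event $\hat u$ for each $u\in H$. The supervisor maintains a
safe schedule $h$, initially $\emptyset$. It enables $U$ and the last set of
$h$. It enables $a\in A_o$ if $h\,a\,\emptyset$ is safe, which always holds
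for uncontrollable $a$. It enables $\hat u$ if $h\,\eps\,\{u\}$ is safe. On
observing $a$ or $\hat u$, it replaces $h$ by the corresponding schedule. It
is finite-state for the same reason as Algorithm~\ref{alg}.

After any string $x$ of the closed loop we have $\pi(x)\in R(h)$. By
(\ref{least}), $\sigma(\pi(x))$ is safe. Hence the behavior lies in
$(K,L)^{\uparrow a}$. Conversely, let $s\in(K,L)^{\uparrow a}$, and insert
$\hat u$ before each occurrence of each $u\in H$. Along the resulting string
the supervisor passes through the schedules of the prefixes of $s$. These are
safe, so the string is allowed.

(3) We may assume that $(K,L)^{\uparrow a}\ne\emptyset$. The closed loop $X$
of part (2) satisfies
$X\subseteq F(\pi^{-1}(K),\pi^{-1}(L))=\pi^{-1}(F(K,L))$. Apply $\pi$.
\epf

Give each module the supervisor of part (2), with its own internal events.
Since these events are not shared, the joint behavior is the product of the
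local behaviors. For compatible plants it is thus the largest safe behavior
that any monolithic supervisor can have, although each local supervisor
observes only its own module.

Theorem~\ref{acomp} also covers normal supervisors. Declare the events of $H$
uncontrollable. This does not change $(.)^{\uparrow cn}$. It preserves
compatibility, because (\ref{wmn}) implies (\ref{mc}) for unobservable events.
Now $R(\sigma(s))=O^{-1}O(s)$, so $(K,L)^{\uparrow a}$ is controllable and
normal. By Theorem~\ref{aopt}(1) it equals $(K,L)^{\uparrow cn}$. Hence
$(.)^{\uparrow cn}$ satisfies (\ref{modular}) for all compatible plants, which
include the disjoint and the identical plants of Corollary~\ref{cormod}.

\begin{example}
\rm
For $(K_1,L_1)$ of Example~\ref{ex}, with $u$ ordered before $v$,
$$
(K_1,L_1)^{\uparrow cn}=\emptyset,\quad
(K_1,L_1)^{\Uparrow m}=\{\eps,u\},\quad
(K_1,L_1)^{\uparrow a}=\{\eps,u,v\}.
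$$
\end{example}

\section{Concluding remarks}

Among noninterfering operators for deterministic supervisors, over an
unlimited supply of controllable and observable events, the three properties
of \cite{KLvS19} characterize the supremal controllable and normal
sublanguage. For prefix-closed specifications and compatible plants, more can
be computed locally in two ways. Without monotonicity one obtains maximal
closed loops, provided that no controllable unobservable event is shared.
Without determinism one obtains the largest safe behavior.

The barrier holds for nonblocking control, but we have proved the two positive
results only for prefix-closed languages. Extending them to marked languages,
where local supervisors may conflict, is left open.

\end{document}
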